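\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\Box$\par\medskip}

\newcommand{\B}{{\cal B}}
\newcommand{\HH}{{\cal H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}_{n-1}}
\newcommand{\dd}{{\bf d}}
\newcommand{\e}{{\bf e}}
\newcommand{\g}{{\bf g}}
\newcommand{\h}{{\bf h}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\quo}{\mathbin{\mathrm{div}}}

\begin{document}
\title{Computing Dominant Z-Eigenvalues of Higher Order Hankel Tensors
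at a Uniform Superpolynomial Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The curvilinear search method of Chen, Qi and Wang converges to some eigenpair of a Hankel tensor.
Its rate depends on an unknown Kurdyka-{\L}ojasiewicz exponent and may be only a power of the
iteration count. We add occasional correction steps and obtain a global result for Z-eigenvalues.
Fix an order $m\geq3$ and $\delta\in(0,1]$. Let $\HH$ be an $n$ dimensional Hankel tensor whose
smallest Z-eigenvalue satisfies $\lmin\leq-\delta\|\HH\|$, where $\|\HH\|$ is the spectral norm.
From any starting point, $k$ iterations cost $O((k+n)n\log n)$ arithmetic operations and give
$\lmin$ with error at most $C\|\HH\|2^{-(k/2n)^a}$, where $C$ and $a>0$ depend on neither $n$ nor $\HH$.
The iterates converge to an eigenvector for $\lmin$ faster than any power of $1/k$.
Hence the spectral norm of every Hankel tensor of fixed order $m\geq3$ can be found with relative
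error $\epsilon$ in $O(n^2\log n\,\log^{O(1)}(1/\epsilon))$ arithmetic operations.
In contrast, for each even $m\geq4$, it is NP-hard to compute the smallest Z-eigenvalue of an
unrestricted Hankel tensor, and also to compute the H-eigenvalue of largest modulus.

\vspace{3mm}
\noindent{\bf Key words:} curvilinear search, eigenvalue, global optimization, Hankel tensor,
Kurdyka-{\L}ojasiewicz property, NP-hardness, spectral norm.

\vspace{3mm}
\noindent{\bf AMS subject classifications:} 15A18, 15A69, 65F15, 68Q17, 90C26.
\end{abstract}

\section{Introduction}

A Hankel tensor of order $m$ and dimension $n$ has $n^m$ entries but only $m(n-1)+1$ parameters.
Such tensors arise in exponential data fitting \cite{PDV}, and Ding et al.\ \cite{DQW} showed how to
multiply them by vectors with a few fast Fourier transforms (FFTs).
Eigenvalues of tensors go back to Qi \cite{Qi05} and Lim \cite{Lim}.
The extremal ones matter most. The Z-eigenvalue of largest modulus, which we call dominant,
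gives the spectral norm and the best rank-one approximation.
For general symmetric tensors it is NP-hard to compute \cite{HL}.
Qi \cite[Questions 12 and 13]{Qi15} asked whether the extremal H- and Z-eigenvalues of Hankel tensors
admit efficient algorithms, and what their complexity is.

Most methods for large tensors are local. Kolda and Mayo \cite{KM} analyzed a shifted power method.
For even order Hankel tensors, Chen, Qi and Wang \cite{CQW} proposed a curvilinear search algorithm (ACSA),
based on the Cayley transform \cite{WY}, whose iterations cost $O(mn\log(mn))$ operations.
Their main theorem says that the iterates $\x_k$ converge to a generalized eigenvector $\x_*$, with
\begin{equation}\label{old}
  \|\x_k-\x_*\|\leq\gamma\varrho^k\ \text{ if }\theta\leq\tfrac12,\qquad
  \|\x_k-\x_*\|\leq\gamma k^{-\frac{1-\theta}{2\theta-1}}\ \text{ if }\theta>\tfrac12 .
\end{equation}
Here $\theta$ is the Kurdyka-{\L}ojasiewicz (KL) exponent at $\x_*$.
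The numbers $\theta$, $\gamma$ and $\varrho<1$ depend on the tensor in an uncontrolled way,
and the limiting eigenvalue need not be extremal.

Some information on $\theta$ is available. D'Acunto and Kurdyka \cite{DK} gave a lower bound
on $1-\theta$ for polynomials, which is exponentially small in the number of variables.
For the higher order power method, Hu and Li \cite{HuLi} obtained an explicit sublinear rate,
and a linear rate for almost all tensors. Hu \cite{Hu} proved that the Z-eigenvectors of a generic
symmetric tensor are nondegenerate. These results do not identify the limit, and the generic ones
do not apply to a proper subspace such as that of Hankel tensors.

Among global methods, the semidefinite relaxations of Cui et al.\ \cite{CDN} compute all real eigenvalues,
but come with no polynomial bound on the cost. Polynomial bounds for the spectral norm were given by
Friedland and Wang \cite{FW} for symmetric tensors of fixed dimension, and by Hu et al.\ \cite{HJL}
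for third order tensors with one fixed dimension. Brand\~ao and Harrow \cite{BH} approximated
injective norms of certain tensors by enumerating nets, at a cost exponential in a power of $1/\epsilon$.
We know of no published method that finds the dominant Z-eigenvalue of an arbitrary higher order Hankel tensor
at a cost polynomial in $n$ and $\log(1/\epsilon)$.

In this paper, we give such a method by inserting correction steps into ACSA.
Fix $m\geq3$ and $\delta\in(0,1]$, and suppose that the smallest Z-eigenvalue and the spectral norm satisfy
\begin{equation}\label{A}
  \lmin\leq-\delta\|\HH\|.
\end{equation}
For odd $m$ this always holds with $\delta=1$. For even $m$ it holds with $\delta=1$ for at least one of
$\HH$ and $-\HH$. Under (\ref{A}), the objective values $\lambda_k$ of the new algorithm satisfy
\begin{equation}\label{new}
  0\leq\lambda_k-\lmin\leq C\|\HH\|\,2^{-(k/2n)^a}\qquad\text{for all }k\geq1,
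\end{equation}
where $C$ and $a>0$ do not depend on $n$, the tensor or the starting point (Theorem \ref{main}).
After an initial cost of $O(n^2\log n)$, an iteration still costs $O(n\log n)$ on average.
Moreover, $\|\x_k-\x_*\|\leq\gamma\varrho^{k^a}$ for every $\theta$, with $\gamma$ and $\varrho<1$
depending on the tensor, and the rate remains linear if $\theta\leq\frac12$ (Theorem \ref{iter}).
Thus, for Z-eigenvalues under (\ref{A}), we improve (\ref{old}) in three ways:
the limit is globally optimal, the power law disappears, and the eigenvalue error has a uniform bound.

The reason is that a Hankel tensor of order at least three is a sum of $O(n)$ rank-one tensors with
controlled coefficients, and only boundedly many of them are significant at any unit vector.
This confines the global minimizers to $O(n)$ small caps of the sphere.
On each cap, the objective is strongly convex in all but boundedly many variables.

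We also study what happens outside this setting, for even $m\geq4$.
Without (\ref{A}), the smallest Z-eigenvalue is NP-hard to compute. The smallest H-eigenvalue is NP-hard
to compute even when it is dominant (Theorems \ref{hardZ} and \ref{hardH}).
On the other hand, for almost every generating vector, ACSA with trial steps bounded away from zero
converges linearly to a generalized eigenvector (Theorem \ref{generic}).
Our results are theoretical. The constants in (\ref{new}) are large, and we make no claim of practical speed.

Section 2 establishes the decomposition of Hankel tensors. Section 3 constructs the algorithm,
and Section 4 proves its convergence. Section 5 contains the hardness results, and Section 6 some final remarks.

\section{Hankel tensors}

Throughout, $m\geq3$ is fixed, $n\geq2$, and vectors of length $n$ are indexed from $0$.
In Sections 2--4, we count exact arithmetic operations, comparisons and square roots,
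and the roots of unity used by the FFT are regarded as given.
In this section, implied constants depend only on $m$.

\begin{Definition}
  The Hankel tensor $\HH$ generated by a real vector $\vv=(v_0,\ldots,v_{m(n-1)})^\top$ has entries
  $v_{i_1+\cdots+i_m}$, $0\leq i_1,\ldots,i_m<n$.
\end{Definition}

Write $p_\x(t)=\sum_ix_it^i$, and let $L$ be the linear functional with $L(t^k)=v_k$.
The multilinear form of $\HH$ is
\[
  \HH[\z_1,\ldots,\z_m]=L(p_{\z_1}\cdots p_{\z_m}).
\]
We put $\HH\x^m=L(p_\x^m)$ and denote its gradient by $m\HH\x^{m-1}$.
Both cost $O(n\log n)$ operations, for real or complex $\x$ \cite{DQW}.
A Z-eigenpair is a solution of $\HH\x^{m-1}=\lambda\x$ with $\x$ on the real unit sphere $\Sph$.
The smallest Z-eigenvalue is $\lmin=\min_{\Sph}\HH\x^m$, and $\|\HH\|=\max_{\Sph}|\HH\x^m|$.
By polarization and separation of real and imaginary parts,
\begin{equation}\label{polar}
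  |\HH[\z_1,\ldots,\z_m]|=O(\|\HH\|\,\|\z_1\|\cdots\|\z_m\|),\qquad \z_1,\ldots,\z_m\in\mathbb{C}^n.
\end{equation}

The FFT diagonalization in \cite{DQW} uses a single scale. We need all dyadic scales.
Our construction is a finite version of classical ideas: the Lipschitz description of the duals of Hardy spaces
\cite{DRS}, atomic decompositions \cite{CR}, and Rochberg's dyadic splitting of a truncated symbol
from both ends \cite{Ro}. We give a direct proof, with constants independent of $n$.

Let $N$ range over the powers of two in $[1,n]$, and put
\[
  D_N(t)=\frac{1+t+\cdots+t^{N-1}}{N},\qquad T_N=m(n-N).
\]

\begin{Lemma}\label{partition}
  There are numbers $\chi_{N,s}\in[0,1]$, which vanish unless $s<mN$ or $T_N-s<mN$, such that
  \[
    \sum_N\sum_{s=0}^{T_N}\chi_{N,s}\,t^sD_N(t)^m=\sum_{k=0}^{m(n-1)}t^k .
  \]
\end{Lemma}
\begin{pf}
  Let $\Phi_N=D_N^m\sum_{s=0}^{T_N}t^s$. The right side is $\Phi_1$, which is the sum of the differences
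  $\Phi_N-\Phi_{2N}$ for $2N\leq n$ and of the last $\Phi_N$.
  The last one has the required form, since there $T_N<mN$.
  If $2N\leq n$, then $D_{2N}=D_N(1+t^N)/2$, so
  \[
    \Phi_N-\Phi_{2N}=D_N^m\left(\sum_{s=0}^{T_N}t^s
      -\sum_{i=0}^m2^{-m}\binom mi\sum_{s=iN}^{iN+T_N-mN}t^s\right).
  \]
  The coefficients in the parentheses lie in $[0,1]$ and vanish for $mN\leq s\leq T_N-mN$.
\end{pf}

\begin{Theorem}\label{atoms}
  There are $J=O(n)$ vectors $\uu_1,\ldots,\uu_J\in\R^n$, depending only on $m$ and $n$, such that
  \begin{equation}\label{embed}
    \sum_i|\uu_i^\top\x|^{5/2}=O(\|\x\|^{5/2}),\qquad\x\in\R^n,
  \end{equation}
  and every Hankel tensor can be written with real coefficients as
  \begin{equation}\label{decomp}
    \HH=\sum_ic_i\uu_i^{\otimes m},\qquad C_0^{-1}\|\HH\|\leq\max_i|c_i|\leq C_0\|\HH\|,
  \end{equation}
  where $C_0$ depends only on $m$. Each of the lists $(c_i)$ and $(\uu_i^\top\x)$ can be computed in
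  $O(n\log n)$ operations.
\end{Theorem}
\begin{pf}
  Split the $N$th term in Lemma \ref{partition} into a left piece, with $s<mN$, and a right piece.
  Write $[t^k]$ for the coefficient of $t^k$. Then $\HH\x^m$ is the sum, over all pieces
  $\psi=\sum_k\psi_kt^k$, of
  \[
    H_\psi(\x)=\sum_k\psi_kv_k\,[t^k]p_\x^m .
  \]
  Reversing the entries of $\x$ and $\vv$ replaces $t^sD_N^m$ by $t^{T_N-s}D_N^m$.
  So it suffices to treat pieces $\psi=\sum_s\chi_st^sD_N^m$ with $\chi_s\in[0,1]$,
  $s<mN$ and $s\leq T_N$.

  Let $|\omega|=1$ and $w(\omega)=\sum_k\psi_kv_k\omega^k=L(\psi(\omega t))$.
  Each $s$ is a sum of $m$ integers $s_l\in[0,n-N]$. The polynomials $(\omega t)^{s_l}D_N(\omega t)$
  have degree less than $n$ and coefficient norm $N^{-1/2}$. Hence (\ref{polar}) gives
  \begin{equation}\label{symbol}
    |w(\omega)|=O(N^{1-m/2}\|\HH\|).
  \end{equation}
  Since $\deg\psi<2mN$, only the entries $x_i$ with $i<2mN$ occur in $H_\psi$. Put $M=2m^2N$ and
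  \[
    y_{N,\omega}(\x)=N^{-1/2}\sum_{i<\min(n,2mN)}x_i\omega^i,\qquad\omega^M=1.
  \]
  Both $w$ and $y_{N,\omega}^m$ have degree less than $M$ in $\omega$. Therefore
  \[
    H_\psi(\x)=\sum_{\omega^M=1}\frac{N^{m/2}w(\bar\omega)}{M}\,y_{N,\omega}(\x)^m,
  \]
  and these coefficients are $O(\|\HH\|)$ by (\ref{symbol}).
  With $\zeta_l=\exp(\pi l\sqrt{-1}/(m+1))$, the binomial theorem gives
  \[
    y^m=\frac{2^m}{m+1}\sum_{l=0}^m\zeta_l^m\bigl(\mathrm{Re}(\bar\zeta_ly)\bigr)^m .
  \]
  We substitute this identity and take real parts. The real linear forms
  $\mathrm{Re}(\bar\zeta_ly_{N,\omega}(\x))$ and their reversed versions define the $\uu_i$.
  This yields the expansion in (\ref{decomp}) and the upper bound on $|c_i|$.
  Scale $N$ contributes $O(N)$ vectors and needs $O(1)$ FFTs of length $O(N)$.
  The bounds on $J$ and on the cost follow.

  To prove (\ref{embed}), write $\x=\sum_K\x^{(K)}$, where $\x^{(1)}$ is supported on $i<2m$
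  and $\x^{(K)}$ on $mK\leq i<2mK$ for $K=2,4,\ldots$.
  Let $\y_N=(y_{N,\omega})_\omega$. Then $\y_N(\x^{(K)})=0$ for $K>N$.
  For $K\leq N$, Parseval's identity and the Cauchy-Schwarz inequality give
  \[
    \|\y_N(\x^{(K)})\|_2=\sqrt2\,m\|\x^{(K)}\|,\qquad
    \|\y_N(\x^{(K)})\|_\infty\leq(2mK/N)^{1/2}\|\x^{(K)}\|.
  \]
  As $\|\cdot\|_{5/2}\leq\|\cdot\|_2^{4/5}\|\cdot\|_\infty^{1/5}$, we get
  \[
    \|\y_N(\x)\|_{5/2}=O\Bigl(\sum_{K\leq N}(K/N)^{1/10}\|\x^{(K)}\|\Bigr).
  \]
  The sum is a convolution with a geometric sequence. By Young's inequality,
  $\sum_N\|\y_N(\x)\|_{5/2}^2=O(\|\x\|^2)$, which implies (\ref{embed}).
  Finally, (\ref{embed}) and $m>5/2$ give $\|\HH\|=O(\max_i|c_i|)$.
\end{pf}

Taking $\x=\uu_i$ in (\ref{embed}) shows that $\|\uu_i\|=O(1)$. We will use (\ref{embed}) in the following form.

\begin{Lemma}\label{tail}
  Let $\z_1,\ldots,\z_m\in\R^n$ have norms $O(1)$, and let $\tau>0$.
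  At most $O(\tau^{-5/2})$ indices satisfy $|\uu_i^\top\z_1|>\tau$.
  If $\min_l|\uu_i^\top\z_l|\leq\tau$ for every $i$ in a set $E$, then
  \[
    \sum_{i\in E}\prod_{l=1}^m|\uu_i^\top\z_l|=O(\sqrt\tau).
  \]
\end{Lemma}
\begin{pf}
  The first claim is immediate from (\ref{embed}). Let $s_i=\max_l|\uu_i^\top\z_l|=O(1)$.
  For $i\in E$ the product is at most $\sqrt\tau\,s_i^{m-1/2}=O(\sqrt\tau\,s_i^{5/2})$,
  and $\sum_is_i^{5/2}=O(1)$.
\end{pf}

\section{A curvilinear search algorithm with corrections}

Let $\HH\neq0$, and rescale it so that $\max_i|c_i|=1$. Then $C_0^{-1}\leq\|\HH\|\leq C_0$,
and (\ref{A}) implies $\lmin\leq-\delta_0$, where $\delta_0=\delta/C_0$.
We minimize $f(\x)=\HH\x^m$ on $\Sph$. Its gradient along the sphere is
\[
  \g(\x)=m\bigl(\HH\x^{m-1}-f(\x)\x\bigr).
\]
Let $X_*$ be the set of global minimizers. Note that any unit vector with $f(\x)<0$ supplies
a value for which (\ref{A}) holds, namely $\delta=-f(\x)/C_0$.

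We first recall the step of ACSA \cite{CQW}. Fix $\eta\in(0,\frac12]$, $\beta\in(0,1)$ and
$0<\alpha_{\min}\leq\alpha_{\max}$ once and for all. At $\x\in\Sph$, with $\g=\g(\x)$, consider the curve
\[
  \x(\alpha)=\frac{(1-\alpha^2\|\g\|^2)\x-2\alpha\g}{1+\alpha^2\|\g\|^2}\in\Sph .
\]
A \emph{curvilinear step} takes any trial step $\bar\alpha\in[\alpha_{\min},\alpha_{\max}]$
and moves to $\x(\alpha)$ for the first $\alpha$ among $\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\ldots$ with
\begin{equation}\label{armijo}
  f(\x(\alpha))\leq f(\x)-\eta\alpha\|\g\|^2 .
\end{equation}
If $\g=0$, the point stays where it is.
In this section and the next, $C$ and all implied constants depend only on $m$, $\delta$
and the four fixed line search parameters.

\begin{Lemma}\label{step}
  A curvilinear step from $\x$ to $\x^+$ costs $O(n\log n)$ operations and satisfies
  \[
    \|\x^+-\x\|\leq C\|\g(\x)\|,\qquad
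    \|\g(\x)\|^2\leq C\bigl(f(\x)-f(\x^+)\bigr)\leq C\bigl(f(\x)-\lmin\bigr).
  \]
\end{Lemma}
\begin{pf}
  Since $\g\perp\x$, we have $\|\x(\alpha)-\x\|\leq2\alpha\|\g\|$ and
  $\|\x(\alpha)-\x+2\alpha\g\|\leq2\alpha^2\|\g\|^2$.
  The polynomial $\HH\x^m$ has first and second derivatives $O(1)$ on the unit ball,
  and its derivative at $\x$ in the direction $\g$ is $\|\g\|^2$. Hence
  $f(\x(\alpha))\leq f(\x)-(2-C\alpha)\alpha\|\g\|^2$.
  So (\ref{armijo}) holds whenever $\alpha\leq1/C$. The search needs $O(1)$ trials,
  and the accepted step is at least $\min(\alpha_{\min},\beta/C)$.
\end{pf}

Next, we locate the global minimizers. Nets of sparse combinations appear in \cite{BH}.
To reduce the size of our net to $O(n)$, we show that a minimizer cannot split into weakly interacting parts,
as in the concentration-compactness principle \cite{Lions}.

\begin{Lemma}\label{net}
  Let $\rho\in(0,1)$ depend only on $m$ and $\delta$. In $O(n^2\log n)$ operations one can construct
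  a set $Z\subset\Sph$ of $O(n)$ points, independent of $\HH$, such that $\dist(\x,Z)\leq\rho$
  whenever (\ref{A}) holds and $\x\in X_*$.
\end{Lemma}
\begin{pf}
  Let $\tau\in(0,1)$ be small. Until $\tau$ is fixed, implied constants do not depend on it.
  Let $K=O(\tau^{-5/2})$ be a positive integer that bounds the count in Lemma \ref{tail} for unit vectors,
  and put $\kappa=\tau K^{-2m}$. Join two distinct indices $i,j$ when $|\uu_i^\top\uu_j|>\kappa$.
  By Lemma \ref{tail}, this graph has degrees $O(\kappa^{-5/2})$.

  Let $\x\in X_*$. The eigenvalue equation reads
  \[
    \x=\sum_it_i\uu_i,\qquad t_i=c_i(\uu_i^\top\x)^{m-1}/\lmin=O(1).
  \]
  Put $S=\{i:|\uu_i^\top\x|>\tau\}$ and $\y=\sum_{i\in S}t_i\uu_i$. Then $|S|\leq K$.
  Lemma \ref{tail}, applied to $\x,\ldots,\x$ and an arbitrary unit vector, gives $\|\x-\y\|=O(\sqrt\tau)$.

  Divide $S$ into the classes $S_1,S_2,\ldots$ of the equivalence relation generated by the pairs
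  whose distance in the whole graph is at most two. Let $\y_r=\sum_{i\in S_r}t_i\uu_i$,
  numbered so that $\y_1$ is the longest.
  If $i$ and $j$ lie in different classes, then $|\uu_i^\top\uu_j|\leq\kappa$, and
  $\min(|\uu_l^\top\uu_i|,|\uu_l^\top\uu_j|)\leq\kappa$ for every $l$.
  By Lemma \ref{tail}, $\HH[\uu_i,\uu_j,\uu_{i_3},\ldots,\uu_{i_m}]=O(\sqrt\kappa)$ for all $i_3,\ldots,i_m$.
  The expansions of $\|\y\|^2$ and $\HH\y^m$ have at most $K^m$ terms, and $K^m\sqrt\kappa=\sqrt\tau$. Thus
  \begin{gather*}
    \sum_r\|\y_r\|^2=1+O(\sqrt\tau),\qquad \x^\top\y_1=\|\y_1\|^2+O(\sqrt\tau),\\
    \sum_r\HH\y_r^m=\lmin+O(\sqrt\tau).
  \end{gather*}
  Since $\HH\y_r^m\geq\lmin\|\y_r\|^m$ and $\lmin\leq-\delta_0$, it follows that
  \[
    1-O(\sqrt\tau)\leq\sum_r\|\y_r\|^m\leq\|\y_1\|^{m-2}\bigl(1+O(\sqrt\tau)\bigr).
  \]
  As $m>2$, we obtain $\|\y_1\|^2\geq1-O(\sqrt\tau)$, and so
  \[
    \|\x-\y_1\|^2=1-\|\y_1\|^2+O(\sqrt\tau)=O(\sqrt\tau).
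  \]
  Now fix $\tau$ so that $\|\x-\y_1\|\leq\rho/4$. Then $\y_1/\|\y_1\|$ is within $\rho/2$ of $\x$.

  Let $U_i$ be the span of the $\uu_j$ with $j$ at graph distance at most $2K$ from $i$.
  It has dimension $O(1)$, and $\y_1\in U_i$ for $i\in S_1$.
  Let $Z$ be the union, over all $i$, of $\rho/2$-nets of size $O(1)$ of the unit spheres of the $U_i$.
  By Theorem \ref{atoms}, the neighbors of one index are found in $O(n\log n)$ operations.
  An orthonormal basis of $U_i$ and its net then cost $O(n)$.
\end{pf}

We now solve the problem near a point of $Z$. To keep the iterates from jumping between minimizers,
we include a proximal term, as in \cite{AB}. For $\bar\x\in\Sph$ and $\mu>0$, let
\[
  F(\x)=f(\x)+\mu\|\x-\bar\x\|^2 .
\]
The proof of the next lemma is a quantitative Lyapunov-Schmidt reduction.
It uses the following result of Renegar \cite{Re}: whether $q$ polynomial inequalities of degree at most
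$d\geq2$ in $r$ variables have a common real solution can be decided in $(qd)^{O(r)}$
arithmetic operations and comparisons.

\begin{Lemma}\label{local}
  There are $\rho,\mu_0\in(0,\frac12]$ and an integer $b\geq1$, depending only on $m$ and $\delta$,
  with the following property. Given $\bar\x,\z\in\Sph$ with $f(\z)\leq-\delta_0/2$ and $\mu\in(0,\mu_0]$,
  one can compute in $O(n\log n\,\log^b(1/\mu))$ operations a point $\hat\z\in\Sph$ such that
  \[
    F(\hat\z)\leq F(\x)+\mu^2\qquad\text{for all }\x\in\Sph\text{ with }\|\x-\z\|\leq\rho .
  \]
\end{Lemma}
\begin{pf}
  For $\h\in\z^\perp$, put
  \[
    \pi(\h)=\frac{\z+\h}{(1+\h^\top\h)^{1/2}},\qquad
    G(\h)=\HH\pi(\h)^m+2\mu\bigl(1-\bar\x^\top\pi(\h)\bigr).
  \]
  Then $G=F\circ\pi$ for real $\h$. In the complexification of $\z^\perp$, the function $G$ is holomorphic and $O(1)$
  on $\|\h\|\leq\frac12$, by (\ref{polar}). Cauchy's estimates show that its first three derivatives,
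  as multilinear forms, have norms $O(1)$ on $\|\h\|\leq\frac14$.
  With $\sigma=-mf(\z)\geq m\delta_0/2$, we have for unit $\h,\h'\in\z^\perp$
  \begin{equation}\label{hess}
    \nabla^2G(0)[\h,\h']=\sigma\h^\top\h'+m(m-1)\HH[\z,\ldots,\z,\h,\h']+O(\mu).
  \end{equation}

  \emph{Elimination of variables.}
  Let $V$ be spanned by $\nabla G(0)$ and the projections onto $\z^\perp$ of those $\uu_i$ with
  $|\uu_i^\top\z|>\tau$. Then $r=\dim V\leq r_0$, where $r_0=1+O(\tau^{-5/2})$.
  Let $W$ be the orthogonal complement of $V$ in $\z^\perp$, and $P$ the orthogonal projection onto $W$.
  If $\h\in W$, then every $i$ satisfies $|\uu_i^\top\z|\leq\tau$ or $\uu_i^\top\h=0$.
  By Lemma \ref{tail} and $m\geq3$, the second term in (\ref{hess}) is then $O(\sqrt\tau)$.
  Hence $\|P(\nabla^2G(0)-\sigma I)\|=O(\sqrt\tau+\mu)$, and complexification preserves this norm. Define
  \[
    \Psi(\h)=P\bigl(\h-\sigma^{-1}\nabla G(\h)\bigr).
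  \]
  We have $\Psi(0)=0$. For $R\leq\frac18$, the derivative of $\Psi$ has norm $O(\sqrt\tau+\mu_0+R)$
  on the complex ball $\|\h\|\leq2R$. Fix $\tau$, $\mu_0$ and $R$ so that this norm is at most $\frac14$.

  Let $\dd$ lie in the complexification of $V$, with $\|\dd\|\leq R$.
  The map $\w\mapsto\Psi(\dd+\w)$ is a contraction of the ball $\|\w\|\leq R$ in the complexification of $W$.
  Its iterates $\w_\ell(\dd)$, started from $0$, are within $4^{-\ell}R$ of its fixed point $\w(\dd)$.
  By uniform convergence, $\w(\dd)$ is holomorphic on $\|\dd\|<R$. It satisfies $P\nabla G(\dd+\w(\dd))=0$.
  For real $\dd$, it is real, and the Hessian of $\w\mapsto G(\dd+\w)$ is at least $\frac34\sigma I$
  on the real ball. Therefore
  \begin{equation}\label{partial}
    G(\dd+\w(\dd))=\min\{G(\dd+\w):\w\in W,\ \|\w\|\leq R\}.
  \end{equation}

  \emph{Interpolation.}
  Choose an orthonormal basis $\e_1,\ldots,\e_r$ of $V$. Put $s=R/(2\sqrt{r_0})$,
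  $\dd(\xi)=s\sum_l\xi_l\e_l$ and $\varphi(\xi)=G(\dd(\xi)+\w(\dd(\xi)))$.
  (If $r=0$, then $\dd=0$ and no interpolation or search is needed.)
  The function $\varphi$ is holomorphic and $O(1)$ on the polydisc $|\xi_l|<2$.
  So its Taylor coefficients satisfy $\varphi_\nu=O(2^{-|\nu|})$.

  Interpolate $\varphi$, with degree less than $\ell$ in each variable, at the $\ell^r$ points whose coordinates
  are $\ell$th roots of unity. This reduces every exponent in the Taylor series modulo $\ell$.
  Hence the error on $[-1,1]^r$ is at most $2\sum_{\max\nu_l\geq\ell}|\varphi_\nu|=O(2^{-\ell})$.
  We compute the samples with $\w_\ell$ in place of $\w$.
  This changes each sample, and so each coefficient, by $O(4^{-\ell})$.
  Taking real parts, we obtain a real polynomial $q$ with coefficients $O(1)$ such that
  \[
    |q-\varphi|=O(2^{-\ell}+\ell^r4^{-\ell})=O(2^{-\ell})\qquad\text{on }[-1,1]^r .
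  \]

  \emph{Minimization.}
  By bisection and Renegar's procedure, find a level $t$ with $0\leq t-\min_{[-1,1]^r}q\leq2^{-\ell}$.
  Then halve the cube $O(\ell)$ times in each coordinate, always keeping a box that meets $\{q\leq t\}$.
  Since $q$ has Lipschitz constant $O(\ell^{r+1})$ on the cube, the center $\hat\xi$ of the last box
  satisfies $q(\hat\xi)\leq t+2^{-\ell}$. With $\hat\dd=\dd(\hat\xi)$ and
  $\hat\z=\pi(\hat\dd+\w_\ell(\hat\dd))$, we get
  \[
    F(\hat\z)\leq\min_{[-1,1]^r}\varphi+O(2^{-\ell}).
  \]
  Choose $\ell=O(\log(1/\mu))$ so that the last term is at most $\mu^2$.

  Take $\rho\leq s/2$. A unit vector $\x$ within $\rho$ of $\z$ equals $\pi(\h)$ with $\|\h\|\leq2\rho\leq s$.
  Then $\h=\dd(\xi)+\w$ with $\xi\in[-1,1]^r$, $\w\in W$ and $\|\w\|\leq R$.
  By (\ref{partial}), $F(\x)\geq\varphi(\xi)$, which proves the inequality.
  We have used $O(\ell^{r+1})$ evaluations of $G$ and $\Psi$, each of cost $O(n\log n)$,
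  and $\ell^{O(r)}$ further operations. As $r\leq r_0$, a suitable $b$ exists.
\end{pf}

Decrease $\rho$, if necessary, so that $|f(\x)-f(\z)|\leq\delta_0/2$ for unit vectors with $\|\x-\z\|\leq\rho$.
Let $Z$ be given by Lemma \ref{net} for this $\rho$.
A \emph{correction step} at $\bar\x$ with parameter $\mu$ computes $\hat\z$ for each $\z\in Z$
with $f(\z)\leq-\delta_0/2$. Among these points and $\bar\x$, it returns a point $\x^+$ with the least value of $F$.

\begin{Theorem}\label{corr}
  For $\mu\in(0,\mu_0]$, a correction step costs $O(n^2\log n\,\log^b(1/\mu))$ operations.
  If (\ref{A}) holds, then
  \begin{equation}\label{corrineq}
    f(\x^+)+\mu\|\x^+-\bar\x\|^2\leq\min\bigl\{f(\bar\x),\ \lmin+\mu\dist(\bar\x,X_*)^2+\mu^2\bigr\}.
  \end{equation}
\end{Theorem}
\begin{pf}
  The cost follows from $|Z|=O(n)$. The first bound holds because $\bar\x$ is a candidate.
  Let $\x\in X_*$ be nearest to $\bar\x$. By Lemma \ref{net}, some $\z\in Z$ is within $\rho$ of $\x$,
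  and so $f(\z)\leq-\delta_0/2$. Lemma \ref{local} gives $F(\x^+)\leq F(\hat\z)\leq F(\x)+\mu^2$.
\end{pf}

Algorithm \ref{alg} combines the two kinds of steps, and spends comparable work on each.

\begin{algorithm}[ht]
\caption{ACSA with corrections.}\label{alg}
\begin{algorithmic}[1]
  \STATE Input $\vv\neq0$, $\delta\in(0,1]$ and $\x_1\in\Sph$. Rescale $\HH$, construct $Z$, and set $k\gets1$.
  \FOR{stages $j=1,2,\ldots$}
    \STATE Obtain $\x_{k+1}$ from $\x_k$ by a correction step with $\mu_j=2^{-j}\mu_0$. Set $k\gets k+1$.
    \FOR{$i=1,\ldots,nj^b$}
      \STATE Obtain $\x_{k+1}$ from $\x_k$ by a curvilinear step. Set $k\gets k+1$.
    \ENDFOR
  \ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}

We treat the eigenvalues first, because their estimate needs no {\L}ojasiewicz inequality.
Then we turn to the iterates.

\subsection{Uniform convergence results}

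The following is our main theorem. Its statement does not depend on the scaling of $\HH$.

\begin{Theorem}\label{main}
  Fix $m\geq3$ and $\delta\in(0,1]$, and put $a=1/(b+1)$. There is a constant $C$ such that the following holds
  for every $n\geq2$, every nonzero Hankel tensor $\HH$ of order $m$ and dimension $n$, and every $\x_1\in\Sph$.
  Algorithm \ref{alg} computes $\x_1,\ldots,\x_k$ in at most $C(k+n)n\log n$ operations.
  If $\lmin\leq-\delta\|\HH\|$, then $\lambda_k=\HH\x_k^m$ is nonincreasing, and for all $k\geq1$
  \begin{align*}
    0\leq\lambda_k-\lmin&\leq C\|\HH\|\,2^{-(k/2n)^a},\\
    \|\HH\x_k^{m-1}-\lambda_k\x_k\|^2&\leq C\|\HH\|^2\,2^{-(k/2n)^a}.
  \end{align*}
\end{Theorem}
\begin{pf}
  We may assume that $\HH$ is rescaled and $k\geq2$. Let $\x_k$ be produced in stage $j$. Then
  \begin{equation}\label{count}
    n\sum_{i<j}i^b\leq k\leq1+j+nj^{b+1}\leq2nj^{b+1}.
  \end{equation}
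  The initialization costs $O(n^2\log n)$, and the curvilinear steps cost $O(kn\log n)$.
  The corrections cost $O(n^2\log n\sum_{i\leq j}i^b)$, where
  $\sum_{i\leq j}i^b\leq1+2^b\sum_{i<j}i^b\leq1+2^bk/n$. This proves the cost bound.

  Neither kind of step increases $f$. Since $\dist(\bar\x,X_*)\leq2$, inequality (\ref{corrineq}) gives
  \begin{equation}\label{stage}
    \lambda_k-\lmin\leq5\mu_j .
  \end{equation}
  By (\ref{count}), $j\geq(k/2n)^a$, which proves the first estimate.
  The second follows from Lemma \ref{step}, as the residual is $\g(\x_k)/m$.
\end{pf}

\begin{Corollary}
  Fix $m\geq3$. For every Hankel tensor of order $m$ and every $\epsilon\in(0,\frac12]$, a unit vector $\x$ with
  $|\HH\x^m|\geq(1-\epsilon)\|\HH\|$ can be computed in $O(n^2\log n\,\log^{b+1}(1/\epsilon))$ operations,
  where $b$ depends only on $m$.
\end{Corollary}
\begin{pf}
  We may assume $\HH\neq0$. Run Algorithm \ref{alg} with $\delta=1$ on both $\HH$ and $-\HH$, until
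  $C2^{-(k/2n)^a}\leq\epsilon$. One of the two tensors satisfies (\ref{A}).
  Return the final point with the larger value of $|\HH\x^m|$.
\end{pf}

If $\HH$ is positive semidefinite or has nonnegative entries, then $-\HH$ satisfies (\ref{A}) with $\delta=1$.
So Theorem \ref{main} covers the largest Z-eigenvalues of the Vandermonde and Hilbert tensors tested in \cite{CQW}.

\subsection{Further results based on {\L}ojasiewicz inequalities}

In this subsection, $\gamma>0$ and $\varrho\in(0,1)$ may depend on the tensor and the sequence of iterates,
and may change from line to line. The KL property with exponent $\theta$ at $\x_*$ means that
$|f(\x)-f(\x_*)|^\theta\leq\gamma\|\g(\x)\|$ for $\x\in\Sph$ near $\x_*$.

The functions $f-\lmin$ and $\dist(\cdot,X_*)$ are continuous and semialgebraic on the compact set $\Sph$,
and they have the same zeros. By the {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR},
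there is $\nu\in(0,1]$, depending on $\HH$, such that
\begin{equation}\label{loj}
  \dist(\x,X_*)^2\leq\gamma\bigl(f(\x)-\lmin\bigr)^\nu,\qquad\x\in\Sph .
\end{equation}

\begin{Theorem}\label{iter}
  Suppose that $\HH\neq0$ satisfies (\ref{A}). The iterates of Algorithm \ref{alg} have finite length
  and converge to a Z-eigenvector $\x_*$ for $\lmin$. With $a$ as in Theorem \ref{main},
  \[
    \|\x_k-\x_*\|\leq\gamma\varrho^{k^a}.
  \]
  If the KL property holds at $\x_*$ with $\theta\leq\frac12$, then also $\|\x_k-\x_*\|\leq\gamma\varrho^k$.
\end{Theorem}
\begin{pf}
  By (\ref{stage}), stage $j\geq2$ starts at a point $\bar\x$ with $f(\bar\x)-\lmin\leq10\mu_j$.
  From (\ref{corrineq}), $f(\x^+)\geq\lmin$ and (\ref{loj}), its correction step satisfies
  \[
    \|\x^+-\bar\x\|^2\leq\dist(\bar\x,X_*)^2+\mu_j\leq\gamma\mu_j^\nu .
  \]
  By Lemma \ref{step} and (\ref{stage}), its curvilinear steps have total length $O(nj^b\sqrt{\mu_j})$.
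  So stage $j$ has length at most $\gamma2^{-\nu j/3}$. These lengths are summable, and $\x_k$ converges
  to some $\x_*\in X_*$. If $\x_k$ is produced in stage $j$, then $\|\x_k-\x_*\|\leq\gamma2^{-\nu j/3}$.
  Since $j\geq(k/2n)^a$, the first estimate follows.

  Now let $\theta\leq\frac12$ and $e_k=\lambda_k-\lmin$. For large $k$ we have $e_k\leq\gamma\|\g(\x_k)\|^2$.
  By Lemma \ref{step}, each curvilinear step then reduces $e_k$ by a fixed factor.
  Corrections do not increase $e_k$, and no two of them are consecutive. Hence $e_k\leq\gamma\varrho^k$.
  By Lemma \ref{step} and the first bound in (\ref{corrineq}), every step of stage $j$ satisfies
  $\|\x_{k+1}-\x_k\|^2\leq Ce_k/\mu_j$. Here $1/\mu_j=2^{O(\sqrt k)}$ by (\ref{count}).
  So the step lengths decay geometrically, and we sum them.
\end{pf}

Without the corrections, the power law in (\ref{old}) does occur under (\ref{A}).

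\begin{Example}
  Let $m=4$, $n=2$ and $\vv=(-1,0,-\frac13,0,0)^\top$. On the unit circle $f(\x)=-1+x_1^4$,
  so (\ref{A}) holds with $\delta=1$. Put $d_k=\dist(\x_k,X_*)$. Then $\|\g(\x_k)\|\leq4d_k^3$,
  and curvilinear steps satisfy $d_k-8\alpha_{\max}d_k^3\leq d_{k+1}\leq d_k$.
  If $d_1>0$ is small, this gives $d_{k+1}^{-2}\leq d_k^{-2}+O(1)$.
  Thus the iterates of ACSA satisfy $d_k\geq\gamma k^{-1/2}$.
\end{Example}

Such tensors are exceptional, also for generalized eigenvalues. Let $m$ be even and let $\B$ be
a positive definite symmetric tensor. In \cite{CQW}, curvilinear steps are applied to $f=\HH\x^m/\B\x^m$,
whose critical points solve $\HH\x^{m-1}=\lambda\B\x^{m-1}$.
The choices $\B\x^m=\|\x\|^m$ and $\B\x^m=\sum_ix_i^m$ give Z- and H-eigenvalues.
The next proof adapts the Morse function argument of \cite{Hu,HuLi} to the Hankel subspace.

\begin{Theorem}\label{generic}
  Fix an even $m$ and a positive definite $\B$. For almost every $\vv\in\R^{m(n-1)+1}$, ACSA with trial steps in
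  $[\alpha_{\min},\alpha_{\max}]$ converges linearly to a generalized eigenvector from every starting point.
\end{Theorem}
\begin{pf}
  We have $f=\vv^\top\Gamma$, where $\Gamma(\x)$ is the coefficient vector of $p_\x^m/\B\x^m$.
  The derivative of $\Gamma$ at $\x\in\Sph$ in a nonzero direction $\h\perp\x$ is
  $mp_\x^{m-1}(p_\h-cp_\x)/\B\x^m$ for a scalar $c$. It is a product of nonzero polynomials.
  So $\Gamma$ is an immersion of $\Sph$. In each chart, the map sending $(\x,\vv)$ to the gradient of
  $\vv^\top\Gamma$ at $\x$ is therefore a submersion. By the parametric form of Sard's theorem, for almost every $\vv$
  all critical points of $f$ on $\Sph$ are nondegenerate. Near such a point,
  $|f(\x)-f(\x_*)|\leq\gamma\|\x-\x_*\|^2$ and $\|\x-\x_*\|\leq\gamma\|\g(\x)\|$.
  Hence $\theta=\frac12$, and the first case of (\ref{old}) applies.
\end{pf}

\section{Hardness results}

Theorem \ref{main} assumes (\ref{A}) and concerns Z-eigenvalues.
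We show that removing either restriction leads to an NP-hard problem.
In this section $m\geq4$ is even and fixed, $\vv$ is rational, and time is measured in bit operations.
The smallest generalized eigenvalue is $\lambda_\B=\min_{\x\neq0}\HH\x^m/\B\x^m$.
Both reductions make $\HH\x^m+\B\x^m$ imitate a given polynomial at a small scale.

\begin{Lemma}\label{transfer}
  Let $M\geq2$, $\zeta>0$ and $s=1/(2M^2(3M)^m)$. Let $\y\mapsto\x(\y)$ map $\R^{n-1}$ onto an affine
  hyperplane of $\R^n$ that misses the origin. Suppose that for all $\y$
  \begin{gather*}
    Q(\y)\geq\|\y\|^m/M-M,\qquad\B\x(\y)^m\leq M(1+\|\y\|)^m,\\
    |\HH\x(\y)^m+\B\x(\y)^m-\zeta Q(\y)|\leq\zeta sM(1+\|\y\|)^m .
  \end{gather*}
  If $Q(\y)\leq-1/M$ for some $\|\y\|\leq M$, then $\lambda_\B\leq-1-\zeta s$.
  If $Q\geq1/M$ everywhere, then $\lambda_\B\geq-1+\zeta s$.
\end{Lemma}
\begin{pf}
  Note that $2sM(1+\|\y\|)^m\leq1/M$ when $\|\y\|\leq2M$.
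  In the first case, therefore, $Q(\y)\leq-2sM(1+\|\y\|)^m$ at the given point.
  In the second case, $Q(\y)\geq2sM(1+\|\y\|)^m$ for all $\y$;
  for $\|\y\|\geq2M$ this follows from $Q(\y)\geq\|\y\|^m/(2M)$.
  At these points, $\HH\x^m+\B\x^m$ has the sign of $Q$ and modulus at least
  $\zeta sM(1+\|\y\|)^m\geq\zeta s\B\x^m$.
  It remains to observe that the multiples of the vectors $\x(\y)$ are dense in $\R^n$.
\end{pf}

\subsection{Z-eigenvalues}

\begin{Theorem}\label{hardZ}
  For each even $m\geq4$, it is NP-hard to decide whether a Hankel tensor of order $m$ has $\lmin<-1$.
  Unless $\mathrm{P}=\mathrm{NP}$, no algorithm approximates $\lmin$ within $\epsilon$ for all such tensors
  in time polynomial in the input length and $\log(1/\epsilon)$.
\end{Theorem}
\begin{pf}
  We reduce from PARTITION \cite{GJ}. Given positive integers $w_1,\ldots,w_d$ with $d\geq2$,
  it asks whether $\sum_i\sigma_iw_i=0$ for some signs $\sigma_i$.
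  Let $n=d+1$. We identify polynomials of degree at most $d$ with their coefficient vectors.
  For a parameter $\xi>0$, put
  \[
    t_i=i\xi,\qquad p_0=\prod_{i=1}^d(t-t_i),\qquad q_i=\prod_{j\neq i}(t-t_j),\qquad
    r=\sum_iy_iq_i,\qquad p=p_0+sr .
  \]
  For $s>0$, the vector $\x(\y)=p$ ranges over all monic polynomials of degree $d$.

  Let $\quo$ denote the quotient in polynomial division. On polynomials $u$ of degree at most $md$, define
  \[
    L_0(u)=-\|p_0\|^{m-2}\langle p_0,\,u\quo p_0^{m-1}\rangle .
  \]
  In $L_0(p^m)+\|p\|^m$, the terms of order $0$ and $1$ in $s$ cancel. The coefficient of $s^2$ is
  \begin{align*}
    \y^\top A\y={}&\frac m2\|p_0\|^{m-2}\|r\|^2+\frac{m(m-2)}2\|p_0\|^{m-4}\langle p_0,r\rangle^2\\
      &-\binom m2\|p_0\|^{m-2}\langle p_0,\,r^2\quo p_0\rangle .
  \end{align*}
  The entries of the symmetric matrix $A$ are polynomials in $\xi$, computable in polynomial time.
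  At $\xi=0$ we have $p_0=t^d$ and $r=(\sum_iy_i)t^{d-1}$, so the form equals $\frac m2(\sum_iy_i)^2$.
  Hence we can find a rational $\xi>0$ of polynomial length such that
  \[
    \Bigl|\y^\top A\y-\frac m2\Bigl(\sum_iy_i\Bigr)^2\Bigr|\leq\frac{\|\y\|^2}{16\|\w\|^2}.
  \]
  Define
  \[
    \phi_i(y)=(2d+1)(y^2-w_i^2)^2(1+y^2)^{m/2-2}-\frac1{4d},\qquad
    Q(\y)=\sum_i\phi_i(y_i)+\y^\top A\y .
  \]
  If a partition exists, then $Q\leq-\frac14+\frac1{16}$ at $y_i=\sigma_iw_i$.
  Suppose that none exists. Write $y_i=\sigma_iw_i+e_i$, where $\sigma_i=\pm1$ and $\sigma_iy_i\geq0$.
  Then $(y_i^2-w_i^2)^2\geq e_i^2$, and
  \[
    2\Bigl(\sum_iy_i\Bigr)^2\geq\Bigl(\sum_i\sigma_iw_i\Bigr)^2-2\Bigl(\sum_ie_i\Bigr)^2\geq1-2d\|\e\|^2 .
  \]
  Also $\|\y\|^2/(16\|\w\|^2)\leq\frac18+\|\e\|^2$. Thus $Q\geq1-\frac14-\frac18$ everywhere.

  It remains to realize the $\phi_i$ by a Hankel tensor. The powers $(y+l)^m$, $0\leq l\leq m$,
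  form a basis of the polynomials of degree at most $m$. So $\phi_i(y)=\sum_lc_{il}(y+l)^m$ with rational $c_{il}$. Let
  \[
    L(u)=L_0(u)+s^2\sum_{i=1}^d\sum_{l=0}^mc_{il}\frac{u(t_i+ls)}{(sq_i(t_i))^m},\qquad v_k=L(t^k).
  \]
  We have $p_0(t_i)=0$, $p_0'(t_i)=q_i(t_i)$, and $q_j(t_i)=0$ for $j\neq i$.
  So $p(t_i+ls)/(sq_i(t_i))$ is a polynomial in $(s,\y)$, affine in $\y$, which equals $y_i+l$ at $s=0$. Consequently
  \[
    L(p^m)+\|p\|^m=s^2Q(\y)+s^3E(s,\y),
  \]
  where $E$ is a polynomial of degree at most $m$ in $\y$. Since $m$ is fixed, $E$ and $Q$ can be
  expanded in polynomial time. The leading form of $Q$ is $(2d+1)\sum_iy_i^m$.
  We can therefore compute an integer $M$ of polynomial length for which the three inequalities in
  Lemma \ref{transfer} hold for all $s\in(0,1]$, with $\zeta=s^2$. We also take $M\geq\max(8,\|\w\|)$.
  Now choose $s$ as in that lemma. Then $\lmin\leq-1-s^3$ if a partition exists,
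  and $\lmin\geq-1+s^3$ otherwise. Both $\vv$ and $s$ have polynomial length.
\end{pf}

\subsection{H-eigenvalues}

For H-eigenvalues, hardness appears already at inverse polynomial accuracy.
We place a graph on a set of indices with distinct pairwise sums, a device used for circulant graphs in \cite{CGV}.

\begin{Theorem}\label{hardH}
  Let $m\geq4$ be even. Consider the Hankel tensors of order $m$ whose smallest H-eigenvalue
  has the largest modulus among their H-eigenvalues. It is NP-hard to decide whether this eigenvalue is less than $-1$.
  Unless $\mathrm{P}=\mathrm{NP}$, it cannot be approximated within $\epsilon$
  in time polynomial in the input length and $1/\epsilon$.
\end{Theorem}
\begin{pf}
  Take a graph with vertices $1,\ldots,q$ and edge set $E$, and let
  $c_*=\min\sum_{\{j,l\}\in E}\sigma_j\sigma_l$ over all signs.
  Deciding whether $c_*\leq K$, for an integer $|K|\leq q^2$, is the NP-complete problem MAX-CUT \cite{GJ}.

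  Put $d=2(q+2q^3)$, $n=d+1$ and $i_j=d/2+j+2qj^2$. Then $I=\{i_1,\ldots,i_q\}\subset(d/2,d]$.
  The sum $i_j+i_l$ determines $j+l$ modulo $2q$, hence $j+l$, then $j^2+l^2$, and so $\{j,l\}$.
  Let $\kappa=1/(4q^3)$. Set $h_{2i_j}=-m/2$, set $h_{i_j+i_l}=\kappa/2$ for $\{j,l\}\in E$,
  and let all other $h_k$ vanish. In particular $h_k=0$ for $k\leq d$.
  The matrix $A=(h_{i+i'})_{i,i'=1}^d$ has norm at most $md$.
  Let $\bar\y\in\R^d$ equal $0$ on $I$ and $T=2md/\kappa$ elsewhere, and define
  \[
    Q_0(\y)=\sum_{i=1}^d\bigl(y_i^m-\bar y_i^m-m\bar y_i^{m-1}(y_i-\bar y_i)\bigr)
      +(\y-\bar\y)^\top A(\y-\bar\y)+q\Bigl(\frac m2-1\Bigr).
  \]
  If $\y$ carries optimal signs on $I$ and equals $T$ elsewhere, then $Q_0(\y)=\kappa c_*$.

  For a lower bound, we use the inequalities
  \begin{gather*}
    y^m-\tfrac m2y^2+\tfrac m2-1=(y^2-1)^2\sum_{i=0}^{m/2-2}\bigl(\tfrac m2-1-i\bigr)y^{2i}\geq(|y|-1)^2,\\
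    y^m-T^m-mT^{m-1}(y-T)\geq\tfrac m2T^{m-2}(y-T)^2\geq T^2(y-T)^2 .
  \end{gather*}
  The second holds because $y^m$ is a convex function of $y^2$.
  Write $y_{i_j}=\sigma_j+e_j$, where $\sigma_j=\pm1$ and $\sigma_jy_{i_j}\geq0$.
  Let $\e'$ be the part of $\y-\bar\y$ outside $I$. The adjacency matrix has norm at most $q$, so
  \begin{align*}
    Q_0(\y)\geq{}&\|\e\|^2+\kappa\bigl(c_*-q^{3/2}\|\e\|-\tfrac q2\|\e\|^2\bigr)\\
      &+(T^2-md)\|\e'\|^2-2md(\sqrt q+\|\e\|)\|\e'\| .
  \end{align*}
  As $T^2-md\geq2(md/\kappa)^2$, the second line is at least $-\kappa^2(q+\|\e\|^2)$. Hence
  \[
    Q_0(\y)\geq\kappa c_*+\tfrac12\|\e\|^2-\kappa q^{3/2}\|\e\|-\kappa^2q\geq\kappa\bigl(c_*-\tfrac12\bigr).
  \]
  Let $Q=Q_0-\kappa(K+\frac14)$. If $c_*\leq K$, then $Q\leq-\kappa/4$ at a point of norm at most $T\sqrt d$.
  Otherwise $Q\geq\kappa/4$ everywhere.

  Expand $Q(\y)=\sum_iy_i^m+\y^\top A\y+\sum_i\ell_iy_i+\ell_0$. Put $v_k=0$ for $k>2d$, and
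  \[
    v_0=-1+s^m\ell_0,\qquad v_k=\frac{s^{m-1}\ell_k}{m}\ \ (1\leq k\leq d),\qquad
    v_k=\frac{s^{m-2}h_k}{\binom m2}\ \ (d<k\leq2d).
  \]
  Let $\x(\y)=(1,s\y)$. Expanding $L\bigl((1+s\sum_iy_it^i)^m\bigr)$ gives
  \[
    \HH\x^m+\sum_{i=0}^dx_i^m=s^mQ(\y)+s^{m+1}R(s,\y),
  \]
  where $R$ is a polynomial of degree at most $m$ in $\y$, and the moduli of its coefficients sum to $q^{O(1)}$.
  So Lemma \ref{transfer} applies with $\zeta=s^m$ and an integer $M=q^{O(1)}$ chosen independently of $s\in(0,1]$.
  The smallest H-eigenvalue is at most $-1-s^{m+1}$ if $c_*\leq K$, and at least $-1+s^{m+1}$ otherwise.
  Here $1/s=q^{O(1)}$.

  Finally, $|\HH\x^m+x_0^m|\leq s^2q^{O(1)}\sum_ix_i^m$ for all $\x\in\R^n$.
  After enlarging $M$ polynomially, the factor $s^2q^{O(1)}$ is at most $\frac14$.
  Then every H-eigenvalue is at most $\frac14$, while the smallest is at most $-\frac34$.
\end{pf}

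\section{Conclusion}

With correction steps, the curvilinear search method finds the dominant Z-eigenvalue of every Hankel tensor
of fixed order $m\geq3$, at a superpolynomial rate that does not involve the KL exponent.
The same holds for the smallest Z-eigenvalue when $\lmin\leq-\delta\|\HH\|$ with $\delta$ fixed.
For even $m\geq4$, the unrestricted smallest Z-eigenvalue and the dominant H-eigenvalue are NP-hard to compute.
We have not analyzed rounding errors. We also do not know whether one can take $a=1$ in (\ref{new}),
or make the total cost nearly linear in $n$ while keeping it polylogarithmic in $1/\epsilon$.

\begin{thebibliography}{99}

\bibitem{AB} H. Attouch and J. Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions
involving analytic features'', {\sl Math. Program. \bf 116} (2009) 5-16.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\sl Real Algebraic Geometry}, Springer (1998).

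\bibitem{BH} F.G.S.L. Brand\~ao and A.W. Harrow, ``Estimating operator norms using covering nets'',
arXiv:1509.05065.

\bibitem{CQW} Y. Chen, L. Qi and Q. Wang, ``Computing eigenvalues of large scale Hankel tensors'',
arXiv:1504.07413.

\bibitem{CGV} B. Codenotti, I. Gerace and S. Vigna, ``Hardness results and spectral techniques for
combinatorial problems on circulant graphs'', {\sl Linear Algebra Appl. \bf 285} (1998) 123-142.

\bibitem{CR} R.R. Coifman and R. Rochberg, ``Representation theorems for holomorphic and harmonic functions
in $L^p$'', {\sl Ast\'erisque \bf 77} (1980) 11-66.

\bibitem{CDN} C. Cui, Y. Dai and J. Nie, ``All real eigenvalues of symmetric tensors'',
{\sl SIAM J. Matrix Anal. Appl. \bf 35} (2014) 1582-1601.

\bibitem{DK} D. D'Acunto and K. Kurdyka, ``Explicit bounds for the {\L}ojasiewicz exponent in the gradient
inequality for polynomials'', {\sl Ann. Polon. Math. \bf 87} (2005) 51-61.

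\bibitem{DQW} W. Ding, L. Qi and Y. Wei, ``Fast Hankel tensor-vector product and its application to
exponential data fitting'', {\sl Numer. Linear Algebra Appl. \bf 22} (2015) 814-832.

\bibitem{DRS} P.L. Duren, B.W. Romberg and A.L. Shields, ``Linear functionals on $H^p$ spaces with $0<p<1$'',
{\sl J. Reine Angew. Math. \bf 238} (1969) 32-60.

\bibitem{FW} S. Friedland and L. Wang, ``Spectral norm of a symmetric tensor and its computation'',
{\sl Math. Comp. \bf 89} (2020) 2175-2215.

\bibitem{GJ} M.R. Garey and D.S. Johnson, {\sl Computers and Intractability}, Freeman (1979).

\bibitem{HL} C.J. Hillar and L.-H. Lim, ``Most tensor problems are NP-hard'', {\sl J. ACM \bf 60} (2013) article 45.

\bibitem{HJL} H. Hu, B. Jiang and Z. Li, ``Complexity and computation for the spectral norm and nuclear norm
of order three tensors with one fixed dimension'', arXiv:2212.14775.

\bibitem{Hu} S. Hu, ``Nondegeneracy of eigenvectors and singular vector tuples of tensors'', arXiv:2104.05900.

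\bibitem{HuLi} S. Hu and G. Li, ``Convergence rate analysis for the higher order power method in best rank one
approximations of tensors'', {\sl Numer. Math. \bf 140} (2018) 993-1031.

\bibitem{KM} T.G. Kolda and J.R. Mayo, ``Shifted power method for computing tensor eigenpairs'',
{\sl SIAM J. Matrix Anal. Appl. \bf 32} (2011) 1095-1124.

\bibitem{Lim} L.-H. Lim, ``Singular values and eigenvalues of tensors: a variational approach'',
in {\sl Proc. IEEE CAMSAP} (2005) 129-132.

\bibitem{Lions} P.-L. Lions, ``The concentration-compactness principle in the calculus of variations.
The locally compact case, part 1'', {\sl Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \bf 1} (1984) 109-145.

\bibitem{PDV} J.M. Papy, L. De Lathauwer and S. Van Huffel, ``Exponential data fitting using multilinear algebra:
the single-channel and multi-channel case'', {\sl Numer. Linear Algebra Appl. \bf 12} (2005) 809-826.

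\bibitem{Qi05} L. Qi, ``Eigenvalues of a real supersymmetric tensor'', {\sl J. Symb. Comput. \bf 40} (2005) 1302-1324.

\bibitem{Qi15} L. Qi, ``Hankel tensors: Associated Hankel matrices and Vandermonde decomposition'',
{\sl Commun. Math. Sci. \bf 13} (2015) 113-125. Questions are numbered as in arXiv:1310.5470.

\bibitem{Re} J. Renegar, ``On the computational complexity and geometry of the first-order theory of the reals,
Part I'', {\sl J. Symb. Comput. \bf 13} (1992) 255-299.

\bibitem{Ro} R. Rochberg, ``Toeplitz and Hankel operators on the Paley-Wiener space'',
{\sl Integral Equations Operator Theory \bf 10} (1987) 187-235.

\bibitem{WY} Z. Wen and W. Yin, ``A feasible method for optimization with orthogonality constraints'',
{\sl Math. Program. \bf 142} (2013) 397-434.

\end{thebibliography}
\end{document}
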